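# Log-concave sampling with heavy-tailed subgradients: A minimax analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many stochastic subgradients are needed to sample from a density proportional to $\exp(-F(x)-\mu\|x\|^2/2)$ with total variation error $\varepsilon$. Here $F$ is convex and possibly nonsmooth, and the subgradients have $p$-th moment at most $\sigma^p$ for some $p>1$. For $s=\sigma/\sqrt\mu\ge1$, the answer in every dimension is $s^2+(s^p/\varepsilon)^{1/(p-1)}$.

For smooth potentials with condition number $\kappa$ and gradient variance $\sigma^2$, we show that $\tilde O(\kappa d^{1/3}+\sigma^2/(\mu\varepsilon))$ expected queries suffice. The second term is optimal. The best previous high-dimensional bound multiplied it by $\kappa\sqrt d$.

## 1 Introduction

We consider the problem of drawing one sample from
$$\pi(dx)\propto e^{-V(x)}dx,\qquad V(x)=F(x)+\frac\mu2\|x\|^2,\qquad x\in\mathbb R^d,\tag{1}$$
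where $F$ is convex and can be accessed only through unbiased random subgradients. In a typical example $F$ is a population risk and each query uses one data point.

The number of queries needed to *minimize* $V$ is classical and does not depend on $d$ [17]. For *sampling*, the optimal number in high dimension has been open when the noise has only finitely many moments. The known lower bounds are one-dimensional, and the known upper bounds exceed them by polynomial factors. We show that the one-dimensional bounds give the true cost of the noise.

The difficulty comes from rare large answers. High-accuracy samplers make many short diffusive moves and correct each one, so each move has to be protected from outliers separately. We instead spread $n$ queries along one Hamiltonian trajectory and make a single correction. The velocity is nearly Gaussian and nearly independent of the position. For $\mu=1$, an answer $g$ therefore changes the energy by about $\|g\|/n$, whatever the dimension. Only answers of size about $n$ are harmful, and one occurs with probability at most about $n(\sigma/n)^p$. Setting this equal to $\varepsilon$ gives the rate that we prove.

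### 1.1 Related Work

Stochastic gradient Langevin dynamics is due to Welling and Teh [25]. The Wasserstein bounds of [8, 9] have a noise term of order $\varepsilon^{-2}$. Paulin and Whalley [20] obtain order $\varepsilon^{-1}$ for a kinetic integrator, with the other problem parameters fixed. Oracle lower bounds were first studied by Chatterji, Bartlett and Long [5]. For averages of $G$-Lipschitz functions, Gopi, Lee and Liu [14] sample from (1) with $\tilde O(G^2/\mu)$ value queries.

Two recent papers are closest to ours.

- Chen, Chewi, Daskalakis and Rakhlin [6] show that light-tailed gradients allow polylogarithmic dependence on $1/\varepsilon$, while bounded variance forces order $1/\varepsilon$. For smooth potentials and variance $\sigma^2$, their upper bound is $\tilde O(\kappa\sqrt d\,(1+\sigma^2/(\mu\varepsilon)))$. They need only isoperimetry, whereas we use convexity.
- Ou and Wang [19] prove that the expected query complexity of the smooth problem is $\Theta(\log(1+\kappa)+\sigma^2/(\mu\varepsilon))$ in each *fixed* dimension.

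For recent progress with exact gradients, see [7, 15, 18].

Our proofs use several existing ideas. Hamiltonian Monte Carlo is from [11], and a Metropolis correction of a whole stochastic gradient trajectory appears in [27]. Poisson products for acceptance probabilities go back to exact simulation [2] and are central to [6]. The test function in our conductance proof comes from hypocoercivity [4, 10]. We also use stochastic localization [12, 13], with a geometric schedule similar to that of [15]. The smooth case uses the twisted norm of [8], random evaluation times [24], and multilevel debiasing [1, 21].

### 1.2 Contributions

Our main contribution is a sampler that matches the lower bound, up to logarithms, for every $p>1$. It requires no smoothness, has a deterministic query budget, and has no dependence on $d$, even inside logarithms. For smooth potentials and $1<p\le2$, a second sampler shows that the noise contributes an additive term with no polynomial dependence on $d$ or $\kappa$.

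### 1.3 Organization of the Paper

Section 2 states the algorithm and the results. Section 3 analyzes the Hamiltonian chain, and Section 4 constructs its starting point. Sections 5 and 6 prove the two upper bounds. The appendices contain a discretization estimate, the lower bound, and the standard results that we quote.

### 1.4 Notation and Definitions

#### 1.4.1 Assumptions on the Oracle

A query at $x$ returns $g=g(x,\omega)$, where $g$ is measurable and $\omega$ is a fresh random seed that the algorithm cannot reuse. We assume $\bar g(x):=\mathbb E\,g(x,\omega)\in\partial F(x)$. The law of the noise may depend arbitrarily on $x$. We consider two classes, whose parameters are known to the algorithm.

**(A1)** $\mathbb E\|g\|^p\le\sigma^p$ at every $x$. In particular, $F$ is $\sigma$-Lipschitz.

**(A2)** $F\in C^2$, $\nabla^2V\preceq\kappa\mu I$, and $\mathbb E\|g-\nabla F(x)\|^p\le\sigma^p$ at every $x$. The minimizer of $V$ has norm at most $R/\sqrt\mu$, where $R\ge1$.

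Every smooth $\mu$-strongly convex potential has the form (1), and oracles for $\nabla V$ and $\nabla F$ are equivalent.

#### 1.4.2 Conventions

Throughout, $0<\varepsilon\le1/2$, $\sigma>0$, and
$$s=\sigma/\sqrt\mu,\qquad Q=(s^p/\varepsilon)^{1/(p-1)},\qquad \bar p=\min\{p,2\}.$$
Note that $s^{\bar p/(\bar p-1)}\le s^2+Q$. In the algorithms and proofs we rescale $x$ so that $\mu=1$ and $\sigma=s$.

We write $\gamma=N(0,I_d)$, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$, and $\operatorname{clip}$ for the projection onto $[-1,1]$. The letters $c,C$ denote positive universal constants. The notation $\tilde O$ hides a factor $C_p\Lambda^{C_p}$, where $C_p$ depends only on $p$. Here $\Lambda=\log\frac{2+s}\varepsilon$ under (A1), and $\Lambda=\log\frac{2+s+\kappa+d+R}{\varepsilon}$ under (A2).

#### 1.4.3 The Poisson Coin

Suppose that we can draw independent copies of a random variable $W\in[-1,1]$. Draw $k\sim\mathrm{Poisson}(2)$ and copies $W_1,\dots,W_k$, and declare success with probability $\prod_{i\le k}(1+W_i)/2$. By the Poisson generating function, the overall success probability is $e^{\mathbb EW-1}$. We call this the *Poisson coin for $W$*.

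## 2 Results

### 2.1 Algorithm

The sampler starts from the point constructed in Section 4 and repeats the following transition $O(\log(1/\varepsilon))$ times. The horizon $T$ is a universal constant, and the rate $n$ is given in (4).

> **Algorithm 1: one transition from $x$.**
>
> 1. Draw $v\sim\gamma$ and $t$ uniform on $[0,T]$.
> 2. From $(x_0,v_0)=(x,v)$, follow $\dot x=v$, $\dot v=-x$ until time $t$. At each arrival of a Poisson process of rate $n$, called a *kick*, query $g$ at the current position and replace $v$ by $v-g/n$.
> 3. A *probe* of this trajectory draws a new Poisson process of rate $n$ on $[0,t]$, makes a fresh query at the position at each arrival, and returns
> $$\hat\Delta_t=\frac1n\sum_{\text{probe arrivals}}\langle g,v\rangle-\frac1n\sum_{\text{kicks}}\langle g,v\rangle+\frac1{2n^2}\sum_{\text{kicks}}\|g\|^2 .$$
> In each term, $v$ is the velocity just before the arrival.
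> 4. Toss the Poisson coin for $-\operatorname{clip}(\hat\Delta_t/2)$, using independent probes of the same trajectory. Return $x_t$ on success and $x$ otherwise.

### 2.2 Main Result

**Theorem 1.** *Let $p>1$ and assume (A1). There is an algorithm that always makes at most $\tilde O(1+s^2+Q)$ queries and whose output is within total variation distance $\varepsilon$ of $\pi$.*

#### 2.2.1 Result for Smooth Potentials

**Theorem 2.** *Let $1<p\le2$ and assume (A2). There is an algorithm that makes $\tilde O(\kappa d^{1/3}+Q)$ queries in expectation and whose output is within total variation distance $\varepsilon$ of $\pi$.*

#### 2.2.2 Lower Bound

The following bound uses standard two-point arguments; compare [5, 6, 19]. We prove it in Appendix B for completeness.

**Proposition 3.** *Let $p>1$, $d\ge1$ and $\varepsilon\le\min\{1,s\}/18$. Under either (A1) or (A2), every $\varepsilon$-accurate algorithm makes at least $(2\cdot9^p)^{-1/(p-1)}Q$ expected queries on some instance. If $s\ge4$, it also makes at least $s^2/24$ expected queries on some instance.*

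**Remark.** For $s\ge1$ and $\varepsilon\le1/18$, the minimax complexity under (A1) is therefore $\tilde\Theta(s^2+Q)$. This holds both for expected query counts and for deterministic budgets. For $p=2$ it equals $\tilde\Theta(\sigma^2/(\mu\varepsilon))$.

Under (A2), Theorem 2 is optimal up to logarithms whenever $Q\ge\kappa d^{1/3}$ and Proposition 3 applies. We do not claim that the term $\kappa d^{1/3}$ is optimal.

## 3 Convergence of the Hamiltonian Chain

In this section we assume (A1). Let $\Pi=\pi\otimes\gamma$ and $\mathcal H(x,v)=V(x)+\|v\|^2/2$. Run the trajectory $z_t=(x_t,v_t)$ on all of $[0,T]$ from $z_0\sim\Pi$, taking it right-continuous. Put $\Delta_t=\mathcal H(z_t)-\mathcal H(z_0)$.

Between kicks, $\|x\|^2+\|v\|^2$ is constant. For almost every $t$, the derivative of $F(x_t)$ equals $\langle\bar g(x_t),v_t\rangle$, by the subgradient inequality on both sides of $t$. Hence
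$$\Delta_t=\int_0^t\langle\bar g(x_u),v_u\rangle du-\frac1n\sum_{\text{kicks}}\langle g,v\rangle+\frac1{2n^2}\sum_{\text{kicks}}\|g\|^2.\tag{2}$$
In particular, $\hat\Delta_t$ has mean $\Delta_t$ given the trajectory.

Let $\hat{\mathcal P}$ be the kernel of Algorithm 1. Let $\mathcal P$ be the kernel with the same proposal and with acceptance probability
$$\alpha(\Delta_t)=e^{-1-\Delta_t/2}\,\mathbf 1\{|\Delta_t|\le1/2\}.$$
Fix $T\ge1$ and $\eta\in(0,1/2]$, and define $\Omega_t=\{\sup_{u\le t}|\Delta_u|\le\eta\}$.

**Lemma 4.** *The kernel $\mathcal P$ is lazy and reversible with respect to $\pi$. The law of $z_t$ restricted to $\Omega_t$ has a density $\rho_t$ with respect to $\Pi$, and there is a function $w_t$ such that*
$$e^{-\eta}w_t\le\rho_t\le e^\eta w_t,\qquad0\le w_t\le1,\qquad\int w_t\,d\Pi\ge\mathbb P\Big(\sup_{u\le t}|\Delta_u|\le\frac\eta2\Big).$$

*Proof.* Fix $t$. A path is determined by $z_0$ and by the kick times with their seeds. Given the times and seeds, the map $z_0\mapsto z_t$ is a composition of rotations and measurable shears, so it preserves Lebesgue measure.

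Let $\mathcal R$ replace $z_0$ by $(x_t,-v_t)$ and each kick time $u$ by $t-u$, keeping its seed. The new path retraces the old one, because a kick taking $v_-$ to $v_+$ also takes $-v_+$ to $-v_-$. Thus $\mathcal R$ is an involution that changes the sign of $\Delta_t$. It preserves the product of Lebesgue measure and the law of the marked Poisson process. For every path functional $\phi\ge0$, a change of variables gives
$$\mathbb E[\phi\circ\mathcal R]=\mathbb E[\phi\,e^{-\Delta_t}].\tag{3}$$
Since $\alpha(\Delta)=e^{-\Delta}\alpha(-\Delta)$, it follows that $\mathbb E[\alpha(\Delta_t)\chi(x_0,x_t)]=\mathbb E[\alpha(\Delta_t)\chi(x_t,x_0)]$ for all $\chi\ge0$. This is reversibility. Laziness follows from $\alpha\le e^{-3/4}<1/2$.

Now take $\phi=\chi(z_t)\mathbf 1_{\Omega_t}$ in (3). We obtain $\mathbb E[\chi(z_t)\mathbf 1_{\Omega_t}e^{-\Delta_t}]=\int\chi w_t\,d\Pi$, where
$$w_t(x,v)=\mathbb E[\mathbf 1_{\Omega_t}\circ\mathcal R\mid z_0=(x,-v)].$$
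The bounds on $\rho_t$ follow because $|\Delta_t|\le\eta$ on $\Omega_t$. The last claim holds because reversal at most doubles $\sup_{u\le t}|\Delta_u|$. ∎

For $\delta\in(0,1/2)$ and a large constant $C_0$, set
$$b=C_0\sqrt{\log\frac{2+s}\delta},\qquad\theta=b^{-3},\qquad n=\max\Big\{1,\ \Big(\frac s\theta\Big)^{\frac{\bar p}{\bar p-1}},\ \frac1\theta\Big(\frac{s^p}{\theta\delta}\Big)^{\frac1{p-1}}\Big\}.\tag{4}$$
At every $x$, assumption (A1) then gives
$$\mathbb E\big[\|g\|\mathbf 1_{\|g\|>\theta n}\big]\le\frac{s^p}{(\theta n)^{p-1}}\le\theta\delta,\qquad\mathbb E\big[\|g\|^2\mathbf 1_{\|g\|\le\theta n}\big]\le s^{\bar p}(\theta n)^{2-\bar p}\le\theta^2n.\tag{5}$$

**Lemma 5 (Energy error).** *Let $C_0$ be large enough in terms of $T$ and $\eta$. Let $\mathcal E$ be the event that $\sup_{t\le T}|\Delta_t|\le\eta/2$ and that every kick has $\|g\|\le\theta n$. There is a constant $C_1=C_1(T,\eta)$ such that, with $\delta_1=C_1\delta$,*
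$$\mathbb P(\mathcal E^c)\le\delta_1,\qquad\int\mathrm{TV}\big(\hat{\mathcal P}(x,\cdot),\mathcal P(x,\cdot)\big)\,d\pi(x)\le2\delta_1.$$

*Proof.* In this proof, $O(\cdot)$ may depend on $T$ and $\eta$.

**Step 1: the linear term.** Let $\Omega_{t-}=\{\sup_{u<t}|\Delta_u|\le\eta\}$. Its indicator is predictable, and for each fixed $t$ it equals that of $\Omega_t$ almost surely. Define
$$N_t=\frac1n\sum_{\text{kicks at }u\le t}\mathbf 1_{\Omega_{u-}}\langle g,v_{u-}\rangle-\int_0^t\mathbf 1_{\Omega_u}\langle\bar g(x_u),v_u\rangle du.$$
Call an answer *regular* if $\|g\|\le\theta n$ and $|\langle g,v\rangle|\le b\|g\|$. Split $N=N^{\rm reg}+N^{\rm irr}$ into the compensated sums over regular and irregular answers.

The jumps of $N^{\rm reg}$ have size at most $b\theta=b^{-2}$. By (5), its predictable variation is at most $Tb^{-4}$. Fact C.1 gives
$$\mathbb P\big(\sup_t|N^{\rm reg}_t|\ge y\big)\le2e^{T-b^2y}.$$

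For the irregular part we use $\rho_u\le e^\eta$. Under $\Pi$ the velocity is independent of $(x,g)$, so $\langle g,v\rangle$ is $\|g\|$ times an independent standard normal variable. Therefore
$$\mathbb E\sup_t|N^{\rm irr}_t|\le2Te^\eta\,\mathbb E_\Pi\big[|\langle g,v\rangle|\mathbf 1_{\rm irregular}\big]\le2Te^\eta\big(\theta\delta+se^{-b^2/2}\big).$$
For large $C_0$, these two estimates give
$$\mathbb E\big(\sup_t|N_t|-\eta/8\big)_+=O(\delta).\tag{6}$$

**Step 2: the quadratic term.** By (5), the expected number of kicks with $\|g\|>\theta n$ is at most $nT\cdot\theta\delta/(\theta n)=T\delta$. Let $D$ be the sum of $\|g\|^2/(2n^2)$ over the other kicks. Its terms are at most $\theta^2/2$ and its compensator is at most $T\theta^2/2$. By Fact C.1,
$$\mathbb P(D>\eta/4)\le e^{T-\eta/(4\theta^2)}=O(\delta).$$

**Step 3: removing the stopping.** Outside an event of probability $O(\delta)$, there is no large kick, $D\le\eta/4$, and $\sup_t|N_t|\le\eta/4$. In that case (2) shows that $\Omega_{t-}$ implies $|\Delta_t|\le\eta/2$. By right-continuity, the largest $t\le T$ for which $\Omega_{t-}$ holds must be $T$. So $\mathcal E$ holds.

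**Step 4: the probes.** Define $N'$ like $N$, with probe arrivals in place of kicks. Step 1 applies unchanged, so $N'$ satisfies (6). On $\mathcal E$ we have $\hat\Delta_t=\Delta_t+N'_t$, and the two acceptance probabilities differ by at most
$$\big|\mathbb E[\operatorname{clip}(\hat\Delta_t/2)\mid\text{path}]-\Delta_t/2\big|\le\mathbb E\big[(|\hat\Delta_t|/2-1)_+\mid\text{path}\big].$$
By (6), the integral of this quantity over $\mathcal E$ is $O(\delta)$. Adding $\mathbb P(\mathcal E^c)$ completes the proof. ∎

Trajectories need not depend continuously on their starting point, so we do not try to couple them. We bound the conductance directly.

**Lemma 6 (Conductance).** *There are universal choices of $T,\eta,C_0$ such that every measurable set $A$ with $\pi(A)\le1/2$ satisfies*
$$\int_A\mathcal P(x,A^c)\,d\pi(x)\ge c\,\pi(A)-C\delta.$$

*Proof.* Let $a=\pi(A)>0$, and take $C_0$ so large that $\theta T\le1$. Until $T$ and $\eta$ are chosen in Step 3, the constants $C$ do not depend on them.

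**Step 1: a test function.** For $\varphi\in C_c^\infty$, let $\mathcal L\varphi=\operatorname{tr}\nabla^2\varphi-\langle x+\bar g(x),\nabla\varphi\rangle$. Bochner's identity and the convexity of $F$ give
$$\int\big(\|\nabla^2\varphi\|_{\rm F}^2+\|\nabla\varphi\|^2\big)d\pi\le\int(\mathcal L\varphi)^2d\pi.\tag{7}$$
For nonsmooth $F$, this follows by mollifying $F$ with $\varphi$ fixed, since $\bar g=\nabla F$ almost everywhere.

By Fact C.2, we can choose $\varphi$ with $\|\mathcal L\varphi-(\mathbf 1_A-a)\|_{L^2(\pi)}\le\sqrt a/4$. Put
$$\psi(x,v)=\langle\nabla\varphi(x),v\rangle,\qquad\Psi(x,v)=v^\top\nabla^2\varphi(x)\,v-\langle x+\bar g(x),\nabla\varphi(x)\rangle.$$
Given $x$, the function $\Psi$ has mean $\mathcal L\varphi$ and variance $2\|\nabla^2\varphi\|_{\rm F}^2$ under $\Pi$. Using (7), we get
$$\int\mathbf 1_A(x)\Psi\,d\Pi\ge\frac a4,\qquad\|\Psi\|_{L^2(\Pi)}+\|\psi\|_{L^2(\Pi)}+\|\nabla\varphi\|_{L^2(\pi)}\le C\sqrt a.\tag{8}$$

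**Step 2: the time integral of $\Psi$ is small.** Following $\psi$ along the trajectory gives
$$\int_0^T\Psi(z_t)dt=\psi(z_T)-\psi(z_0)+\frac1n\sum_{\rm kicks}\langle\nabla\varphi,g\rangle-\int_0^T\langle\nabla\varphi,\bar g\rangle(x_t)\,dt.$$
On $\mathcal E$, the last two terms together equal
$$M-\int_0^T\mathbf 1_{\Omega_t}\big\langle\nabla\varphi(x_t),\mathbb E_\omega[g\mathbf 1_{\|g\|>\theta n}]\big\rangle dt,$$
where $M$ is the compensated sum of $\mathbf 1_{\Omega_{t-}}\langle\nabla\varphi,g\rangle\mathbf 1_{\|g\|\le\theta n}/n$ over the kicks. By (5), (8) and $\rho_t\le e^\eta$, we have $\mathbb EM^2\le CT\theta^2a$, and the last integral has $L^2$ norm at most $CT\theta\delta\sqrt a$. On $\mathcal E$, each boundary term has $L^2$ norm at most $C\sqrt a$. Cauchy–Schwarz now yields
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\mathbf 1_A(x_0)\int_0^T\Psi(z_t)dt\Big]\le Ca.\tag{9}$$

**Step 3: the trajectory must cross.** Lemmas 4 and 5 give $|\rho_t-1|\le2\eta+(1-w_t)$ and $\int(1-w_t)^2d\Pi\le\delta_1$. Together with (8), this implies
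$$\mathbb E[\mathbf 1_{\Omega_t}\mathbf 1_A(x_t)\Psi(z_t)]\ge\frac a4-C\sqrt a\,\big(\eta\sqrt a+\sqrt{\delta_1}\big).$$
Let $f_t=\mathbb P(\Omega_t,\ \mathbf 1_A(x_0)\ne\mathbf 1_A(x_t))$. The indicators $\mathbf 1_{\Omega_t}\mathbf 1_A(x_t)$ and $\mathbf 1_{\mathcal E}\mathbf 1_A(x_0)$ differ only on a subset of $\Omega_t$ of probability at most $f_t+\delta_1$. Exchanging them changes the last expectation by at most $C\sqrt{a(f_t+\delta_1)}$.

Average over $t\in[0,T]$ and compare with (9). If $\bar f$ denotes the average of $f_t$, then
$$\frac a4\le\frac{Ca}T+C\eta a+C\sqrt{a(\bar f+\delta_1)}.$$
Choose $T$ large and $\eta$ small, so that the first two terms on the right sum to at most $a/8$. Then $\bar f\ge ca-\delta_1$. On $\Omega_t$ the acceptance probability is at least $e^{-2}$. By reversibility, $2\int_A\mathcal P(x,A^c)d\pi\ge e^{-2}\bar f$. ∎

## 4 Localization and the Warm Start

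Lemma 6 is useful only if the chain starts close to $\pi$. To find such a start, we first reduce sampling to logarithmically many draws from Gaussian convolutions.

**Lemma 7 (Localization).** *Let $c_0=0$ and define recursively*
$$\nu_k(dx)\propto\exp\big(-F(c_k+2^{-k/2}x)-\|x\|^2/2\big)dx,\qquad Y_k\sim\nu_k*\gamma,\qquad c_{k+1}=c_k+2^{-k/2-1}Y_k.$$
*If $x\sim\nu_K$, then $c_K+2^{-K/2}x\sim\pi$. Under (A1), $\mathrm{TV}(\nu_K,\gamma)\le2^{-K/2}s$ for every value of $c_K$. Under (A2),*
$$\mathbb E\,\mathrm{TV}(\nu_K,\gamma)\le C2^{-K/2}(\sqrt{\kappa d}+R),\qquad\mathbb E\int\|x\|\,d\nu_k\le C(\sqrt d+R).$$

*Proof.* Let $X\sim\pi$, and observe $X+2^{-j/2}\xi_j$ for $j=0,1,\dots$, where the $\xi_j\sim\gamma$ are independent. After $k$ observations, the posterior density is proportional to $\exp(-F(x)-2^k\|x-c_k\|^2/2)$, with
$$c_k=2^{-k}\sum_{j<k}2^j(X+2^{-j/2}\xi_j).$$
Thus $2^{k/2}(X-c_k)$ has conditional law $\nu_k$, and $Y_k=2^{k/2}(X-c_k)+\xi_k$ realizes the recursion. This proves the first claim.

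Pinsker's inequality and the Gaussian log-Sobolev inequality give
$$\mathrm{TV}(\nu_K,\gamma)^2\le2^{-K-2}\,\mathbb E\big[\|\nabla F(X)\|^2\mid c_K\big].$$
Under (A1), $\|\nabla F\|\le s$. Under (A2), integration by parts gives $\mathbb E\|\nabla V(X)\|^2\le\kappa d$ and $\mathbb E\|X-\arg\min V\|^2\le d$. The remaining claims follow from $\nabla F(x)=\nabla V(x)-x$ and
$$2^{k/2}(X-c_k)=2^{-k/2}\Big(X-\sum_{j<k}2^{j/2}\xi_j\Big).\qquad∎$$

One query to the original oracle gives one query for $\nu_k$, with noise level $2^{-k/2}s\le s$. Under (A2), the condition number of $\nu_k$ is at most $\kappa$.

We next approximate one particular sample from a measure $\nu\propto e^{-F-\|x\|^2/2}$ satisfying (A1). Let $(O_t)_{t\in\mathbb R}$ be the stationary solution of $dO=-O\,dt+\sqrt2\,dB$. It is Gaussian, so it can be sampled exactly at the times where it is needed.

A *run* with horizon $\ell\ge1$ and $n\ge\ell$ queries sets $h=\ell/n$ and $u_0=0$. For $k<n$, it draws $\tau_k$ uniformly from $[0,h]$, queries $g_k$ at $O_{kh+\tau_k}+e^{-\tau_k}u_k$, and sets
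$$u_{k+1}=e^{-h}u_k-he^{-(h-\tau_k)}g_k.$$
It returns $x^{(n)}=O_\ell+u_n$.

**Lemma 8.** *For all $n\ge\ell$ and $\delta>0$, there is a function $X^*$ of $O$ with $\mathrm{TV}(\operatorname{law}X^*,\nu)\le\delta$ and*
$$\mathbb E\big[\|x^{(n)}-X^*\|\ \big|\ O\big]\le Cs\,(\ell/n)^{1-1/\bar p}+se^{-\ell}.$$

*Proof.* Let $\tilde F$ be a Gaussian mollification of $F$ with $\sup|F-\tilde F|\le\min\{\delta/2,hs^2\}$. It is convex and $s$-Lipschitz. The corresponding measure $\tilde\nu$ is within $\delta$ of $\nu$.

Consider the equation $\dot w=-w-\nabla\tilde F(O_t+w)$. A solution started at $0$ has norm at most $s$, and $O+w$ is then a Langevin diffusion for $\tilde\nu$. By convexity, any two solutions approach each other at exponential rate one. So as the starting time tends to $-\infty$, the value $O_\ell+w_\ell$ converges to some $X^*\sim\tilde\nu$. From now on, let $w$ start at $w_0=0$ and put $X=O+w$. Then $\|X_\ell-X^*\|\le se^{-\ell}$.

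Let $e_k=u_k-w_{kh}$ and $e'=e^{-h}e_k$. Condition on $O$ and on the first $k$ steps. If $y_\tau$ is the query point corresponding to $\tau_k=\tau$, then $\|y_\tau-X_{kh+\tau}-e^{-\tau}e_k\|\le hs$.

The vector $D_\tau=\bar g(y_\tau)-\nabla\tilde F(X_{kh+\tau})$ has norm at most $2s$. Adding the subgradient inequalities for $F$ and $\tilde F$ gives $\langle D_\tau,y_\tau-X_{kh+\tau}\rangle\ge-2hs^2$. Hence $\langle D_\tau,e'\rangle\ge-4hs^2$.

The increment $\iota=e_{k+1}-e'$ satisfies $\mathbb E\iota=-\int_0^he^{-(h-\tau)}D_\tau\,d\tau$ and $\mathbb E\|\iota\|^{\bar p}\le(2hs)^{\bar p}$. Therefore
$$\|e'\|^{\bar p-2}\langle e',\mathbb E\iota\rangle\le\|e'\|^{\bar p-2}\min\{(2hs)^2,\ 2hs\|e'\|\}\le(2hs)^{\bar p}.$$
Fact C.3 gives $\mathbb E\|e_{k+1}\|^{\bar p}\le e^{-h}\|e_k\|^{\bar p}+16(hs)^{\bar p}$. Iterating from $e_0=0$ yields $\mathbb E[\|e_n\|^{\bar p}\mid O]\le32s^{\bar p}h^{\bar p-1}$. ∎

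**Lemma 9 (Warm start).** *Under (A1), a deterministic number $\tilde O(1+s^{\bar p/(\bar p-1)})$ of queries suffices to produce a point whose law is within $\varepsilon/4$ of a probability measure $\lambda_0\le3\pi$.*

*Proof.* Take $K=O(\Lambda)$ with $2^{-K/2}s\le\varepsilon/8$. Let $\delta=\varepsilon/(32K)$ and $r=c/(K\sqrt{\log(1/\delta)})$.

Consider stage $k$ of Lemma 7. Choose $\ell$ and $n=\tilde O(1+s^{\bar p/(\bar p-1)})$ so that the bound in Lemma 8 is at most $r/30$. Make $O(\log(1/\delta))$ runs with the *same* path $O$. Given $O$, they are independent, and each is within $r/3$ of $X^*$ with probability at least $0.9$.

Select a run $\hat x$ that is within $2r/3$ of more than half of the runs, or an arbitrary run if there is none. This is the usual median argument [17], and it gives $\|\hat x-X^*\|\le r$ with probability at least $1-\delta$. Use $\hat x+\xi$, with $\xi\sim\gamma$, in place of $Y_k$.

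If $\|x-x'\|\le r$, the log-likelihood ratio of $N(x,I)$ to $N(x',I)$ exceeds $1/(2K)$ with probability at most $\delta$ under the former law. Thus, for all sets $A$ and all histories,
$$\mathbb P(\hat x+\xi\in A)\le e^{1/(2K)}(\nu_k*\gamma)(A)+4\delta.$$
After removing mass at most $4\delta$, each implemented kernel is therefore dominated by $e^{1/(2K)}$ times the exact one.

Use $\gamma$ in place of $\nu_K$ at the end. After removing mass at most $4K\delta+\varepsilon/8=\varepsilon/4$, the output law is dominated by $e^{1/2}\pi$. Restoring that mass as a multiple of $\pi$ gives $\lambda_0$. ∎

## 5 Proof of Theorem 1

Start from Lemma 9 and make $k=\lceil C\log(1/\varepsilon)\rceil$ transitions, with $\delta=c\varepsilon/k$ in (4). By Lemmas 4 and 6 and Fact C.4,
$$\mathrm{TV}(\lambda_0\mathcal P^k,\pi)\le C\delta+3e^{-ck}\le\varepsilon/4.$$
Every measure $\lambda_0\mathcal P^j$ is at most $3\pi$. Coupling the two chains one step at a time and using Lemma 5 gives
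$$\mathrm{TV}(\lambda_0\hat{\mathcal P}^k,\lambda_0\mathcal P^k)\le6k\delta_1\le\varepsilon/4.$$
The warm start contributes another $\varepsilon/4$.

By (4), $n=\tilde O(1+s^2+Q)$. In each transition, the numbers of kicks, of probes, and of arrivals per probe are dominated by Poisson variables with means $nT$, $2$ and $nT$. The total number of queries is thus $\tilde O(1+s^2+Q)$, except with probability $\varepsilon/4$. If this budget is reached, stop and return $0$. The total error is at most $\varepsilon$. ∎

## 6 Proof of Theorem 2

Under (A2) the gradient itself grows with $d$, so Poisson kicks would be wasteful. We instead carry out each stage of Lemma 7 to high accuracy. We first construct an almost unbiased estimate of one exact sample, and then convert it into a Gaussian centered at that sample.

**Lemma 10 (Proved in Appendix A).** *Let $1<p\le2$, $q\ge4$ and $\ell\ge1$. Suppose that $\nu$ has a potential with Hessian between $I$ and $\kappa I$, and an oracle with noise level $s$. Set*
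$$n_*=C\kappa\ell qd^{1/3},\qquad\Gamma=Cs^p\ell^{p-1},\qquad\beta=Ce^{-c\ell}\Big(\sqrt d+\int\|x\|d\nu\Big).$$
*There are a $\sigma$-field $\mathcal G$, a $\mathcal G$-measurable $X^*\sim\nu$, and for each $n\ge n_*$ a procedure $x^{(n)}$ that uses $n$ queries, with the following properties. The algorithm can make any number of runs that are independent given $\mathcal G$. Each satisfies $x^{(n)}-X^*=e^{\rm disc}_n+e^{\rm noise}_n+e^{\rm init}_n$, where*
$$\|e^{\rm disc}_n\|_q\le n_*/n,\qquad\mathbb E\|e^{\rm noise}_n\|^p\le\Gamma/n^{p-1},\qquad\mathbb E\|e^{\rm init}_n\|\le\beta.$$

The next lemma applies the rejection method of [6] to a linear tilt.

**Lemma 11.** *Let $U,U'$ be independent copies of a random vector with mean $m$, and let $0<r\le1$. Using at most $16$ copies of $U$ in expectation, one can produce $Y$ with*
$$\mathrm{TV}(\operatorname{law}Y,N(m,I))\le\mathbb E(\|U-U'\|-r)_++2e^{-1/(8r^2)}.$$

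*Proof.* Draw $U'$ and condition on it. Let $W$ be the projection of $U-U'$ onto the ball of radius $r$, and let $w=\mathbb EW$. Repeatedly draw $z\sim\gamma$ and toss the Poisson coin for $\operatorname{clip}\langle z,W\rangle$. At the first success, return $Y=U'+z$. Each trial succeeds with probability at least $e^{-2}$, so the expected number of copies is at most $1+2e^2<16$.

Relative to $\gamma$, the accepted $z$ has density $f_1\propto e^{\phi}$, where $\phi(z)=\mathbb E\operatorname{clip}\langle z,W\rangle$. The law $N(w,I)$ has density $f_2\propto e^{\langle z,w\rangle}$. Jensen's inequality and the Gaussian tail bound give
$$\int(\phi(z)-\langle z,w\rangle)^2d\gamma\le\mathbb E(|\langle z,W\rangle|-1)_+^2\le2e^{-1/(2r^2)}.$$
Also $f_1\le e^2$ and $\|f_2\|_{L^2(\gamma)}\le e^{1/2}$. Applying Pinsker's inequality in both directions, and then Cauchy–Schwarz, gives
$$4\,\mathrm{TV}(f_1\gamma,f_2\gamma)^2\le\int(f_1-f_2)(\phi(z)-\langle z,w\rangle)\,d\gamma\le13e^{-1/(4r^2)}.$$
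Finally, $\mathrm{TV}(N(U'+w,I),N(m,I))\le\|U'+w-m\|\le\mathbb E[(\|U-U'\|-r)_+\mid U']$. Averaging over $U'$ completes the proof. ∎

*Proof of Theorem 2.* **Step 1: parameters.** Choose $K=O(\Lambda)$ so that $\mathbb E\,\mathrm{TV}(\nu_K,\gamma)\le\varepsilon/2$. Set
$$\delta=\frac\varepsilon{32K},\quad r=\Big(8\log\frac1\delta\Big)^{-1/2},\quad q=4+\log_2\frac1\delta,\quad J=\Big\lceil\frac{2\log_2(1/\delta)}{p-1}\Big\rceil,\quad\ell=C_p\Lambda,$$
$$n_0=\Big\lceil\max\Big\{\frac{32Jn_*}r,\ \Big(\frac{64J^2\Gamma}{r\delta}\Big)^{1/(p-1)}\Big\}\Big\rceil,\qquad n_j=2^jn_0.$$
Then $n_0=\tilde O(\kappa d^{1/3}+Q)$.

**Step 2: debiasing.** Fix a stage, with target $\nu$. Draw independent $I_j\sim\mathrm{Bernoulli}(2^{-j})$ and let
$$U=x^{(n_0)}+\sum_{j=1}^J2^jI_j\big(x^{(n_j)}-x^{(n_{j-1})}\big).$$
Only the runs that are needed are executed, at an expected cost of at most $3Jn_0$. The conditional mean $m=\mathbb E[U\mid\mathcal G]$ equals $\mathbb E[x^{(n_J)}\mid\mathcal G]$. Hence
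$$\mathbb E\|m-X^*\|\le n_*/n_J+(\Gamma/n_J^{p-1})^{1/p}+\beta\le2\delta+\beta.$$

**Step 3: tails.** By linearity, $U-X^*=U^{\rm disc}+U^{\rm noise}+U^{\rm init}$. Lemma 10 and Minkowski's inequality give
$$\|U^{\rm disc}\|_q\le\frac{4Jn_*}{n_0}\le\frac r8,\qquad\|U^{\rm noise}\|_p\le4J\Big(\frac\Gamma{n_0^{p-1}}\Big)^{1/p},\qquad\mathbb E\|U^{\rm init}\|\le3J\beta.$$
For the middle bound, the factor $\|2^jI_j\|_p=2^{j(1-1/p)}$ cancels the decay of $\|e^{\rm noise}_{n_j}\|_p$.

For $y\ge0$ and $i\ge1$ we have $(y-r/4)_+\le y^i(4/r)^{i-1}$. Use this with $i=q$ for the first part and with $i=p$ for the second. We obtain
$$\mathbb E(\|U-X^*\|-r/2)_+\le2^{-q}+\delta+3J\beta\le2\delta+3J\beta.$$

**Step 4: conclusion.** Apply Lemma 11 conditionally on $\mathcal G$. Note that $\mathbb E(\|U-U'\|-r)_+\le2\,\mathbb E(\|U-X^*\|-r/2)_+$. Replacing $N(m,I)$ by $N(X^*,I)$ costs at most $\mathbb E\|m-X^*\|$. Altogether,
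$$\mathrm{TV}(\operatorname{law}Y,\nu*\gamma)\le8\delta+7J\beta.$$

Use this procedure at each stage of Lemma 7, and use $\gamma$ at the end. Couple it with the exact recursion until the first disagreement. The total error is at most the sum of the stage errors, averaged under the *exact* recursion. By Lemma 7, this sum is at most
$$8K\delta+CJKe^{-c\ell}(\sqrt d+R)+\varepsilon/2\le\varepsilon.$$
By Wald's identity, the expected number of queries is at most $48KJn_0=\tilde O(\kappa d^{1/3}+Q)$. ∎

## 7 Conclusion

Under a moment bound on the subgradients, sampling from (1) is no harder in high dimension than in dimension one, up to logarithmic factors. For smooth potentials and $p\le2$, the same is true of the part of the cost that is due to noise.

Several questions remain. Theorem 2 bounds only the expected number of queries and is restricted to $p\le2$. Its term $\kappa d^{1/3}$ might be reduced, as it can be with exact gradients at constant condition number and accuracy [18]. We also do not know whether the logarithms can be removed, or whether a log-Sobolev inequality can replace convexity.

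## References

1. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
2. A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.
3. V. Bogachev, N. Krylov, M. Röckner. Elliptic regularity and essential self-adjointness of Dirichlet operators on $\mathbb R^n$. *Ann. Scuola Norm. Sup. Pisa*, 1997.
4. Y. Cao, J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 2023.
5. N. Chatterji, P. Bartlett, P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli*, 2022.
6. F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
7. F. Chen, S. Chewi, A. Rakhlin, M. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
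8. X. Cheng, N. Chatterji, P. Bartlett, M. Jordan. Underdamped Langevin MCMC: A non-asymptotic analysis. COLT, 2018.
9. A. Dalalyan, A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stoch. Proc. Appl.*, 2019.
10. J. Dolbeault, C. Mouhot, C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. AMS*, 2015.
11. S. Duane, A. Kennedy, B. Pendleton, D. Roweth. Hybrid Monte Carlo. *Phys. Lett. B*, 1987.
12. A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
13. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
14. S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.
15. W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
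16. L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms*, 1993.
17. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
18. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
19. W. Ou, X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590.
20. D. Paulin, P. Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632.
21. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
22. E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.
23. A. Rodomanov, Y. Nesterov. Smoothness parameter of power of Euclidean norm. *JOTA*, 2020.
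24. R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.
25. M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. ICML, 2011.
26. N. Wielens. The essential self-adjointness of generalized Schrödinger operators. *J. Funct. Anal.*, 1985.
27. R. Zhang, A. F. Cooper, C. De Sa. AMAGOLD: Amortized Metropolis adjustment for efficient stochastic gradient MCMC. AISTATS, 2020.

## Appendix A: Coupled Runs for Smooth Potentials

We prove Lemma 10. Multiply positions by $\sqrt\kappa$. The full potential $f$ then satisfies $I/\kappa\preceq\nabla^2f\preceq I$, and the oracle for $\nabla f$ has noise level $s/\sqrt\kappa$. Let $Z_t=(X_t,v_t)$ be the stationary solution of
$$dX=v\,dt,\qquad dv=-2v\,dt-\nabla f(X)\,dt+2\,dB.$$
Take $\mathcal G=\sigma(Z_0,B)$ and $X^*=X_{\kappa\ell}/\sqrt\kappa$. Define
$$S_t(x,v)=\Big(x+\tfrac{1-e^{-2t}}2v,\ e^{-2t}v\Big),\qquad\mathsf Eg=(0,g),\qquad\mathsf P(x,v)=x,\qquad O_t=2\int_0^tS_{t-t'}\mathsf E\,dB_{t'}.$$
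Then $w=Z-O$ satisfies $w_{t+h}=S_hw_t-\int_0^hS_{h-\tau}\mathsf E\nabla f(X_{t+\tau})d\tau$.

A run sets $h=\kappa\ell/n$ and $u_0=0$. At step $k$ it draws $\tau_k$ uniformly from $[0,h]$, obtains an estimate $g_k$ of $\nabla f$ at $\mathsf P(O_{kh+\tau_k}+S_{\tau_k}u_k)$, and sets
$$u_{k+1}=S_hu_k-hS_{h-\tau_k}\mathsf Eg_k.$$
It returns $x^{(n)}=\mathsf P(O_{\kappa\ell}+u_n)/\sqrt\kappa$. Different runs share only the Gaussian path $O$, and they do not use $Z_0$.

We use the norm $|(x,v)|^2=\|x\|^2+\|x+v\|^2$ of [8], with inner product $\langle\cdot,\cdot\rangle_*$. Differentiation shows that
$$|S_t(x,v)|^2=|(x,v)|^2-2\int_0^te^{-4t'}\|v\|^2dt'.\tag{10}$$

**Lemma 12.** *Let $0\le\tau\le h\le c$, let $H$ be symmetric with $I/\kappa\preceq H\preceq I$, and let $\rho\in\mathbb R^d$. Put $z^+=S_hz-hS_{h-\tau}\mathsf EH(\mathsf PS_\tau z+\rho)$. Then*
$$|z^+|^2+|z^+-z|^2\le(1-ch/\kappa)|z|^2+h\|\rho\|^2.$$

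*Proof.* Let $(x,v)=S_\tau z$ and $G=H(x+\rho)$. Apply (10) before and after the jump $v\mapsto v-hG$. This gives
$$|z^+|^2\le|z|^2-2h\big(\|v\|^2+\langle v,G\rangle+\langle x,G\rangle\big)+Ch^2(\|v\|^2+\|G\|^2).$$
Polarization and $H^2\preceq H$ give
$$2\langle x,G\rangle=x^\top Hx+(x+\rho)^\top H(x+\rho)-\rho^\top H\rho\ge\|x\|^2/\kappa+\|G\|^2-\|\rho\|^2.$$
Moreover, $2\langle v,G\rangle\ge-\frac32\|v\|^2-\frac23\|G\|^2$ and $|z^+-z|\le Ch(\|v\|+\|G\|)$. For small $h$, the left side of the claim is therefore at most $|z|^2-h(\|v\|^2/4+\|x\|^2/\kappa)+h\|\rho\|^2$. Finally, $|z|^2\le C(\|x\|^2+\|v\|^2)$. ∎

*Proof of Lemma 10.* The condition $n\ge n_*$ ensures $h\le c$. Let $u'$ and $u''$ follow the same recursion as $u$, with the same times $\tau_k$ but with exact gradients, starting from $u_0'=0$ and $u_0''=Z_0$. The three errors are the position parts of $u'_n-u''_n$, $u_n-u'_n$ and $u''_n-w_{\kappa\ell}$, divided by $\sqrt\kappa$. We write each gradient difference as $\nabla f(y)-\nabla f(y')=H(y-y')$, where $H$ is an averaged Hessian.

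**Step 1: initialization.** Lemma 12 with $\rho=0$ gives $|u'_n-u''_n|\le e^{-c\ell}|Z_0|$. This proves the bound on $e^{\rm init}_n$.

**Step 2: oracle noise.** Let $z_k=u_k-u'_k$. Then $z_{k+1}=z_k^+-hS_{h-\tau_k}\mathsf E\xi_k$, with $\rho=0$. The oracle noise $\xi_k$ is centered given $\mathcal G$, $\tau_k$ and the past, and these determine $z_k^+$. By Fact C.3 and Lemma 12,
$$\mathbb E|z_{k+1}|^p\le(1-ch/\kappa)\,\mathbb E|z_k|^p+2(hs/\sqrt\kappa)^p.$$
Summing the geometric series gives $\mathbb E\|e_n^{\rm noise}\|^p\le Cs^p(h/\kappa)^{p-1}=\Gamma/n^{p-1}$.

**Step 3: discretization.** Let $e_k=u''_k-w_{kh}$ and $\phi_k(t)=S_{h-t}\mathsf E\nabla f(X_{kh+t})$. Then $e_{k+1}=e_k^++\zeta_k$, where Lemma 12 is applied with $\rho=\rho_k$, and
$$\rho_k=\mathsf P\int_0^{\tau_k}S_{\tau_k-t}\mathsf E\nabla f(X_{kh+t})dt,\qquad\zeta_k=\int_0^h\phi_k(t)dt-h\phi_k(\tau_k).$$
The vector $\zeta_k$ is centered given $\mathcal G$ and $\tau_0,\dots,\tau_{k-1}$.

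Integration by parts gives $\mathbb E\|\nabla f(X_t)\|^q\le(d+q-2)\,\mathbb E\|\nabla f(X_t)\|^{q-2}$, so $\|\nabla f(X_t)\|_q\le\sqrt{d+q}$. The same bound holds for $v_t$. Also,
$$|\phi_k(t)-\mathsf E\nabla f(X_{kh})|\le\sqrt2\,h\|\nabla f(X_{kh})\|+\int_0^h\|v_{kh+t'}\|dt'.$$
Hence $\|\rho_k\|$ and $|\zeta_k|$ both have $L^q$ norm at most $Ch^2\sqrt{d+q}$.

Using $2\langle e_k^+-e_k,\zeta_k\rangle_*\le|e_k^+-e_k|^2+|\zeta_k|^2$ and Lemma 12, we get
$$|e_{k+1}|^2\le(1-ch/\kappa)|e_k|^2+2\langle e_k,\zeta_k\rangle_*+2|\zeta_k|^2+h\|\rho_k\|^2.$$
Let $E_q$ be the largest $L^q$ norm of $|e_k|$ for $k\le n$, which is finite. Unroll the recursion from $e_0=0$ and take $L^{q/2}$ norms. Fact C.5 and Hölder's inequality control the martingale term, and we obtain
$$E_q^2\le CE_q\sqrt{q\kappa h^3(d+q)}+C\kappa h^3(d+q).$$
It follows that $\|e_n^{\rm disc}\|_q\le E_q/\sqrt\kappa\le C\sqrt{q(d+q)}\,h^{3/2}\le(n_*/n)^{3/2}\le n_*/n$. ∎

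## Appendix B: Proof of Proposition 3

All the potentials below have linear $F$, and all the oracles satisfy both (A1) and (A2). Let $N$ denote the number of queries and $e_1$ the first coordinate vector.

**The term $Q$.** Put $a=9\varepsilon$ and $\lambda=(2a^p/s^p)^{1/(p-1)}\le1$. In the first instance, $F=0$ and the oracle returns $0$. In the second, $F(x)=ax_1$, and the oracle returns $(a/\lambda)e_1$ with probability $\lambda$ and $0$ otherwise. Its raw and centered $p$-th moments are at most $2a^p\lambda^{1-p}=s^p$.

The two targets are at total variation distance at least $a/3=3\varepsilon$. Two executions with the same internal randomness agree until a nonzero answer appears. This happens with probability at most $\lambda\,\mathbb E_0N$, where $\mathbb E_0$ refers to the first instance. Thus $3\varepsilon\le2\varepsilon+\lambda\,\mathbb E_0N$, which is the first claim.

**The term $s^2$.** Let $s\ge4$ and $F(x)=\pm x_1$. Let the oracle take values in $\{-\frac s2e_1,\frac s2e_1\}$, with mean $\pm e_1$. The relative entropy between the two laws of an answer is
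$$\frac2s\log\frac{1+2/s}{1-2/s}\le\frac{12}{s^2}.$$
The targets are at distance more than $0.68$, so the two output laws are at distance at least $1/2$. Pinsker's inequality and the chain rule give $1/2\le12\,\mathbb EN/s^2$. ∎

## Appendix C: Technical Results

**Fact C.1.** Let $\Sigma_t$ be the sum of bounded predictable jumps $\phi(u,\omega)$ over the arrivals up to time $t$ of a marked Poisson process of rate $n$. Then $\exp\big(\Sigma_t-n\int_0^t\mathbb E_\omega(e^{\phi}-1)\,du\big)$ is a martingale. Doob's inequality gives two consequences.

- A compensated sum with jumps bounded by $a$ and predictable variation at most $Ta^2$ exceeds $y$ in absolute value at some time with probability at most $2e^{T-y/a}$.
- A sum with jumps in $[0,a]$ and compensator at most $Ta/2$ exceeds $y$ with probability at most $e^{T-y/a}$.

**Fact C.2 ([3, 26]).** Let $V$ be locally Lipschitz and let $\pi\propto e^{-V}$ be a probability measure on $\mathbb R^d$. The operator $\mathcal L=\operatorname{tr}\nabla^2-\langle\nabla V,\n\,\cdot\,\rangle$ on $C_c^\infty$ is essentially self-adjoint in $L^2(\pi)$. The kernel of its closure consists of the constants. Hence $\mathcal LC_c^\infty$ is dense among the mean-zero functions in $L^2(\pi)$.

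**Fact C.3 ([23]).** For $1<p\le2$ and any Euclidean norm, the map $a\mapsto\|a\|^{p-2}a$ is $(p-1)$-Hölder with constant $2^{2-p}$. Consequently,
$$\|a+b\|^p\le\|a\|^p+p\|a\|^{p-2}\langle a,b\rangle+2\|b\|^p,$$
where the middle term is read as zero when $a=0$.

**Fact C.4 ([16]).** Let $\mathcal P$ be lazy and reversible with respect to an atomless measure $\pi$, and let $0<t<1/2$. Suppose that $\int_A\mathcal P(x,A^c)d\pi\ge\Phi\,(\pi(A)-t)$ whenever $t<\pi(A)\le1/2$. If $\lambda_0\le M\pi$ is a probability measure, then
$$\mathrm{TV}(\lambda_0\mathcal P^k,\pi)\le Mt+Me^{-k\Phi^2/2}.$$

**Fact C.5 ([22]).** For real martingale differences $d_j$ and $r\ge2$, we have $\|\sum_jd_j\|_r^2\le(r-1)\sum_j\|d_j\|_r^2$.
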